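# A Short Proof of Strong Convergence for Mixed Equilibrium Problems and Fixed Point Problems in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the strong convergence theorem of Chen, Song, and Wang for a mixed equilibrium problem with a relaxed monotone mapping and a closed quasi-$\phi$-nonexpansive mapping having a common solution. The three-point identity turns the definition of the auxiliary iterate into a single estimate, which yields both the consistency of the algorithm and the identification of its limit. The auxiliary problem is solved by weak compactness and the minimization of a sum of squares on a simplex. The space need only be smooth and uniformly convex, the closed convex constraint set may be unbounded, and three of the six side conditions of the original theorem are not used.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Banach space $E$. The equilibrium problem for $\Theta:K\times K\to\mathbb R$ asks for a point $u\in K$ with $\Theta(u,v)\ge0$ for every $v\in K$. Since the work of Blum and Oettli [1], it has commonly been studied under these hypotheses, for all $u,v,w\in K$:

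- (A1) $\Theta(u,u)=0$;
- (A2) $\Theta(u,v)+\Theta(v,u)\le0$;
- (A3) $\limsup_{t\downarrow0}\Theta((1-t)u+tw,v)\le\Theta(u,v)$;
- (A4) $\Theta(u,\cdot)$ is convex and lower semicontinuous.

Takahashi, Takeuchi, and Kubota [2] introduced the shrinking projection method for fixed point problems in Hilbert spaces. Takahashi and Zembayashi [3] and Qin, Cho, and Kang [4] applied it in Banach spaces to find fixed points that also solve an equilibrium problem.

Following Fang and Huang [5], a mapping $A:K\to E^*$ is called *relaxed $\eta$-$\alpha$-monotone* if
$$
\langle Au-Av,\eta(u,v)\rangle\ge\alpha(u-v),\qquad u,v\in K, \tag{1}
$$
where $\eta:K\times K\to E$, and $\alpha:E\to\mathbb R$ is positively homogeneous of some degree greater than one. Given such a mapping and a proper convex lower semicontinuous function $f:K\to\mathbb R\cup\{+\infty\}$, Chen, Song, and Wang [6] considered the set $\mathrm{EP}(\Theta,A)$ of points $u\in K$ with $f(u)<\infty$ and
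$$
\Theta(u,v)+\langle Au,\eta(v,u)\rangle+f(v)-f(u)\ge0,\qquad v\in K. \tag{2}
$$
To approximate a point of this set that is fixed by a mapping $S$, they proposed the following scheme, whose notation is recalled in Section 2:
$$
\begin{aligned}
&x_1=x\in K,\qquad y_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JSx_n\big),\\
&u_n\in K\ \text{ such that, for all } v\in K,\\
&\qquad\Theta(u_n,v)+\langle Au_n,\eta(v,u_n)\rangle+f(v)-f(u_n)+\tfrac1{r_n}\langle v-u_n,Ju_n-Jy_n\rangle\ge0,\\
&C_n=\{z\in K:\phi(z,u_n)\le\phi(z,x_n)\},\qquad D_n=\bigcap_{i=1}^nC_i,\qquad x_{n+1}=\Pi_{D_n}x.
\end{aligned}\tag{3}
$$
Their main result [6, Theorem 14], restated as Corollary 5 below, gives strong convergence when $E$ is uniformly convex and uniformly smooth and $K$ is bounded. Among its hypotheses are six side conditions, in which all points range over $K$:

- (i) $\eta(u,v)+\eta(v,u)=0$;
- (ii) $v\mapsto\langle Aw,\eta(v,u)\rangle$ is convex and lower semicontinuous;
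- (iii) $\alpha$ is weakly lower semicontinuous;
- (iv) $\alpha(u-v)+\alpha(v-u)\ge0$;
- (v) $u\mapsto\langle Au,\eta(v,u)\rangle$ is concave;
- (vi) $\limsup_{t\downarrow0}\langle Az,\eta(u,tv+(1-t)w)\rangle\le\langle Az,\eta(u,w)\rangle$.

The proof in [6] treats the steps $x_n\mapsto y_n$ and $y_n\mapsto u_n$ separately. The first is controlled by a uniform convexity inequality in $E^*$. The second is controlled by a theory of resolvents built on the KKM lemma. Uniform continuity of $J$ and $J^{-1}$ then connects the two estimates. For related problems, Kimura and Takahashi [7] weakened the assumptions on the space and the coefficients by invoking a theorem on projections onto Mosco convergent sets, and Boonchari and Saejung [8] derived equilibrium results from general theorems on countable families of mappings. The recent work of Uba [9, 10] on countable systems still relies on a convexity modulus in the dual space and on separate resolvent estimates.

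In this paper the two steps are handled at once. Since $y_n$ enters (3) only through $Jy_n$, and does so linearly, it can be eliminated. What remains is one inequality, (13), from which the convergence proof is read off. No resolvent estimates, dual modulus of convexity, or Mosco convergence are needed. We also prove the existence of $u_n$ in full, without a fixed point, KKM, or minimax theorem. Only the textbook facts listed in Section 2 are assumed.

The elimination of $y_n$, and the shortening it permits, are the contribution of this paper. The other ingredients have earlier sources. Collecting the terms of (2) into one bifunction is a familiar device; see Zhang [11] for $\eta(v,u)=v-u$. Solving a reversed inequality first and then returning along segments goes back to Minty [12] and, for bifunctions, to [1]. The sum of squares in Lemma 3 is the function used by Brown and von Neumann [13] for symmetric games. The use of nested sets to obtain a limit lying in every $C_n$ follows [2, 4, 7].

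## 2. Preliminaries

From now on $E$ is smooth and uniformly convex, hence reflexive and strictly convex. The pairing of $E$ and $E^*$ is written $\langle\cdot,\cdot\rangle$ in either order. The normalized duality mapping $J:E\to E^*$ is determined by $\langle a,Ja\rangle=\|a\|^2=\|Ja\|^2$.

We use the following standard facts (see, e.g., [14, 15]). The mapping $J$ is bijective and norm-to-weak\* continuous, and $2J$ is the Gâteaux derivative of $\|\cdot\|^2$. Bounded closed convex subsets of $E$ are weakly compact. A proper convex lower semicontinuous function has a continuous affine minorant.

Put
$$
\phi(a,b)=\|a\|^2-2\langle a,Jb\rangle+\|b\|^2\ \ge\ (\|a\|-\|b\|)^2 .
$$
This function is continuous in each variable, and it is strictly convex and coercive in the first. Thus $\phi(\cdot,c)$ has exactly one minimizer on each nonempty closed convex set $D$, the *generalized projection* $\Pi_Dc$ of Alber [16]. In particular, $\phi(a,b)=0$ exactly when $a=b$. Expanding the definition gives the three-point identity (cf. [17])
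$$
2\langle v-u,Ju-Jz\rangle=\phi(v,z)-\phi(u,z)-\phi(v,u). \tag{4}
$$

Let $S:K\to E$ have fixed point set $F(S)$. We call $S$ *quasi-$\phi$-nonexpansive* if $F(S)\ne\emptyset$ and $\phi(w,Sa)\le\phi(w,a)$ for all $w\in F(S)$ and $a\in K$. We call it *closed* if its graph is norm closed.

Uniform convexity will be used through the quantity
$$
\Delta(a,b)=\|a\|^2+\|b\|^2-2\big\|\tfrac{a+b}2\big\|^2=\phi(a,c)+\phi(b,c)-2\phi\big(\tfrac{a+b}2,c\big),
$$
where $c\in E$ is arbitrary. If $b$ minimizes $\phi(\cdot,c)$ on a convex set containing $a$, then $\phi(\frac{a+b}2,c)\ge\phi(b,c)$, and so
$$
\Delta(a,b)\le\phi(a,c)-\phi(b,c). \tag{5}
$$
The next lemma is well known; part (b) is due to Kamimura and Takahashi [18].

**Lemma 1.** *Let $\{a_n\}$ be bounded. Then $a_n-b_n\to0$ in each of the following cases:*

(a) *$\{b_n\}$ is bounded and $\Delta(a_n,b_n)\to0$;*

(b) *$\phi(a_n,b_n)\to0$.*

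*Proof.* (a) The triangle inequality gives $\Delta(a,b)\ge\frac12(\|a\|-\|b\|)^2$. Hence every subsequence has a further subsequence along which $\|a_n\|$, $\|b_n\|$, and $\|(a_n+b_n)/2\|$ have a common limit. Along it $a_n-b_n\to0$. This is trivial if the common limit is zero, and otherwise it follows from uniform convexity applied to $a_n/\|a_n\|$ and $b_n/\|b_n\|$.

(b) Here $\{b_n\}$ is bounded, and (5) with $c=b$ gives $\Delta(a,b)\le\phi(a,b)$. Apply (a). $\square$

## 3. Main Results

Throughout this section, $\Theta$ satisfies (A1)–(A4), and $f:K\to\mathbb R\cup\{+\infty\}$ is proper, convex, and lower semicontinuous. The mappings $A:K\to E^*$ and $\eta:K\times K\to E$ satisfy (i), (ii), and, for all $u,v\in K$,
$$
\langle Au-Av,\eta(u,v)\rangle\ge0, \tag{6}
$$
$$
\lim_{t\downarrow0}\langle A((1-t)u+tv),\eta(u,v)\rangle=\langle Au,\eta(u,v)\rangle. \tag{7}
$$
Property (7) is called *$\eta$-hemicontinuity*.

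Let $K_0=\{u\in K:f(u)<\infty\}$, a nonempty convex set, and define
$$
H(u,v)=\Theta(u,v)+\langle Au,\eta(v,u)\rangle+f(v)-f(u),\qquad u\in K_0,\ v\in K.
$$
By (A4) and (ii), $H(u,\cdot)$ is proper, convex, and lower semicontinuous on $K$. By (A2), (i), and (6),
$$
H(u,v)+H(v,u)\le0,\qquad u,v\in K_0. \tag{8}
$$

**Lemma 2.** *Let $g:E\to\mathbb R$ be Gâteaux differentiable, and let $u\in K$ satisfy*
$$
H(v,u)\le g(v)-g(u),\qquad v\in K_0. \tag{9}
$$
*Then $u\in K_0$, and $H(u,v)+\langle v-u,g'(u)\rangle\ge0$ for all $v\in K$.*

*Proof.* Inequality (9) forces $f(u)<\infty$. The assertion is trivial for $v\notin K_0$, so let $v\in K_0$ and put $v_t=(1-t)u+tv\in K_0$ for $0<t<1$. Convexity, together with $\Theta(v_t,v_t)=0$ and $\eta(u,u)=0$, gives
$$
-\Theta(v_t,u)\le\tfrac t{1-t}\Theta(v_t,v),\qquad
\langle Av_t,\eta(v_t,u)\rangle\le t\langle Av_t,\eta(v,u)\rangle,\qquad
f(v_t)-f(u)\le t\big(f(v)-f(u)\big).
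$$
By (i), the three left sides add up to $-H(v_t,u)$. Hence (9), applied at $v_t$ and divided by $t$, yields
$$
0\le\frac{\Theta(v_t,v)}{1-t}+\langle Av_t,\eta(v,u)\rangle+f(v)-f(u)+\frac{g(v_t)-g(u)}t .
$$
Let $t\downarrow0$ and use (A3), (i), and (7). $\square$

**Lemma 3.** *For every $z\in E$ and $r>0$ there is exactly one $u\in K_0$ such that*
$$
H(u,v)+\tfrac1r\langle v-u,Ju-Jz\rangle\ge0,\qquad v\in K. \tag{10}
$$

*Proof.* Put $g=\phi(\cdot,z)/(2r)$, so that $g'(u)=(Ju-Jz)/r$. For $v\in K_0$ set
$$
G(v,u)=H(v,u)+g(u)-g(v),\qquad L(v)=\{u\in K:G(v,u)\le0\}.
$$
By Lemma 2, a point common to all the sets $L(v)$ solves (10). Each $L(v)$ is closed and convex. It is also bounded, because $H(v,\cdot)$ has a continuous affine minorant and $g$ grows quadratically. So these sets are weakly compact, and it suffices to show that any finitely many of them, $L(v_1),\dots,L(v_m)$, meet.

Let $M$ be the real matrix with entries $G(v_i,v_j)$. By (8), $c^{\mathsf T}Mc\le0$ for every vector $c$ with nonnegative entries. Choose a probability vector $\lambda\in\mathbb R^m$ that minimizes the $C^1$ function $|(M\lambda)^+|^2$, where $|\cdot|$ is the Euclidean norm and positive parts are taken entrywise. Put $c=(M\lambda)^+$. If $c\neq0$, then $\mu=c/\sum_ic_i$ is a probability vector, and the derivative of this function at $\lambda$ in the direction $\mu-\lambda$ is
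$$
2c^{\mathsf T}M\mu-2c^{\mathsf T}M\lambda\le-2|c|^2<0,
$$
contrary to minimality. Thus $c=0$, and convexity gives
$$
G\Big(v_i,\sum_j\lambda_jv_j\Big)\le(M\lambda)_i\le0,\qquad i=1,\dots,m. \tag{11}
$$
This proves existence.

If $u$ and $u'$ both solve (10), test each inequality at the other point and add. By (8),
$$
\phi(u,u')+\phi(u',u)=2\langle u-u',Ju-Ju'\rangle\le0,
$$
so $u=u'$. $\square$

We can now prove the convergence theorem.

**Theorem 4.** *Let $K$ be a nonempty closed convex subset of a smooth, uniformly convex Banach space $E$. Let $\Theta$ satisfy (A1)–(A4), let $f$ be proper, convex, and lower semicontinuous, and let $A$ and $\eta$ satisfy (i), (ii), (6), and (7). Let $S:K\to E$ be closed and quasi-$\phi$-nonexpansive, with $F=F(S)\cap\mathrm{EP}(\Theta,A)\ne\emptyset$. Suppose that*
$$
\{\alpha_n\}\subset[0,1],\qquad\limsup_{n\to\infty}\alpha_n<1,\qquad\inf_nr_n>0. \tag{12}
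$$
*Then $F$ is closed and convex, and for every $x\in K$ the sequence $\{x_n\}$ in (3) is well defined and converges strongly to $\Pi_Fx$.*

*Proof.* **The basic inequality.** Given $x_n\in K$, Lemma 3 supplies $u_n\in K_0$. For $v\in K_0$, (8) and the definitions of $u_n$ and $y_n$ give
$$
r_nH(v,u_n)\le\alpha_n\langle v-u_n,Ju_n-Jx_n\rangle+(1-\alpha_n)\langle v-u_n,Ju_n-JSx_n\rangle .
$$
Expand both pairings by (4) and discard the term $-\alpha_n\phi(u_n,x_n)\le0$. The result is
$$
2r_nH(v,u_n)+(1-\alpha_n)\phi(u_n,Sx_n)\le\alpha_n\phi(v,x_n)+(1-\alpha_n)\phi(v,Sx_n)-\phi(v,u_n). \tag{13}
$$
For $w\in F$ we have $H(w,u_n)\ge0$ and $\phi(w,Sx_n)\le\phi(w,x_n)$, so (13) implies
$$
0\le(1-\alpha_n)\phi(u_n,Sx_n)\le\phi(w,x_n)-\phi(w,u_n). \tag{14}
$$
Hence $F\subset C_n$. The set $C_n$ is closed and convex, since $\phi(\cdot,u_n)-\phi(\cdot,x_n)$ is continuous and affine. By induction, (3) is well defined and $F\subset D:=\bigcap_nD_n$.

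**Convergence.** With $D_0=K$, the point $x_n$ minimizes $\phi(\cdot,x)$ on $D_{n-1}$, and these sets decrease. Therefore
$$
\phi(x_n,x)\le\phi(x_{n+1},x)\le\phi(z,x),\qquad z\in D. \tag{15}
$$
So $\{x_n\}$ is bounded and $\{\phi(x_n,x)\}$ converges. For $m\ge n$, (5) gives
$$
\Delta(x_m,x_n)\le\phi(x_m,x)-\phi(x_n,x),
$$
and Lemma 1(a) shows that $\{x_n\}$ is Cauchy. Its limit $p$ lies in $D$, and $p=\Pi_Dx$ by (15).

**The limit belongs to $F$.** Since $p\in C_n$, we have $\phi(p,u_n)\le\phi(p,x_n)\to0$, so $u_n\to p$ by Lemma 1(b). The right side of (14) then tends to zero. By (12), $\phi(u_n,Sx_n)\to0$, and Lemma 1(b) gives $Sx_n\to p$. As $S$ is closed, $Sp=p$.

Now $x_n$, $u_n$, and $Sx_n$ all tend to $p$, so the right side of (13) tends to zero for every $v\in K_0$. Since $\inf_nr_n>0$, lower semicontinuity gives
$$
H(v,p)\le\liminf_{n\to\infty}H(v,u_n)\le0,\qquad v\in K_0.
$$
Lemma 2 with $g=0$ shows that $p\in\mathrm{EP}(\Theta,A)$. Thus $p\in F\subset D$, and $p=\Pi_Dx$ is also the unique minimizer of $\phi(\cdot,x)$ on $F$. That is, $p=\Pi_Fx$.

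Finally, write $D(x)$ for the set $D$ obtained from the starting point $x$. If $x\in D(x)$, then $x=\Pi_{D(x)}x\in F$. Hence $F=\bigcap_{x\in K}D(x)$, which is closed and convex. $\square$

The theorem of Chen, Song, and Wang is a special case.

**Corollary 5** ([6, Theorem 14]). *Let $K$ be a nonempty bounded closed convex subset of a uniformly convex and uniformly smooth Banach space $E$. Let $\Theta$ satisfy (A1)–(A4), and let $f:K\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous. Let $A:K\to E^*$ be $\eta$-hemicontinuous and relaxed $\eta$-$\alpha$-monotone, and assume (i)–(vi). Let $S:E\to E$ be closed and quasi-$\phi$-nonexpansive, with $F=F(S)\cap\mathrm{EP}(\Theta,A)\ne\emptyset$. If $\{\alpha_n\}\subset(0,1)$, $\liminf_n\alpha_n(1-\alpha_n)>0$, and $r_n>r>0$ for all $n$, then the sequence $\{x_n\}$ in (3) converges strongly to $\Pi_Fx$.*

*Proof.* Add (1) to the same inequality with $u$ and $v$ interchanged. By (i) and (iv),
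$$
2\langle Au-Av,\eta(u,v)\rangle\ge\alpha(u-v)+\alpha(v-u)\ge0,
$$
which is (6). The assumptions on $\alpha_n$ and $r_n$ imply (12). Restricting $S$ to $K$ changes neither $F$ nor the iteration, so Theorem 4 applies. $\square$

*Remark 6.* The proof of Corollary 5 does not use uniform smoothness beyond smoothness. Nor does it use the boundedness of $K$, the homogeneity of $\alpha$, conditions (iii), (v), and (vi), or a positive lower bound on $\alpha_n$.

*Remark 7.* Condition (A3) cannot be omitted from Lemma 3, although the existence statement [6, Lemma 11] is printed without it. Take $E=\mathbb R$, $K=[-1,1]$, $r=1$, and $z=0$, and let $A$, $\eta$, $\alpha$, and $f$ vanish. Put $\Theta(u,v)=s(u)(v-u)$, where $s(u)=1$ for $u\ge0$ and $s(u)=-1$ for $u<0$. Then (A1), (A2), and (A4) hold, and (10) reads $(s(u)+u)(v-u)\ge0$. This fails at $v=-1$ when $u\ge0$ and at $v=1$ when $u<0$. The statement of [6, Theorem 14] is unaffected, because it does assume (A3).

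## References

[1] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[2] W. Takahashi, Y. Takeuchi, and R. Kubota, "Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 341, pp. 276–286, 2008.

[3] W. Takahashi and K. Zembayashi, "Strong convergence theorem by a new hybrid method for equilibrium problems and relatively nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2008, Article ID 528476, 2008.

[4] X. Qin, Y. J. Cho, and S. M. Kang, "Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces," *Journal of Computational and Applied Mathematics*, vol. 225, pp. 20–30, 2009.

[5] Y. P. Fang and N. J. Huang, "Variational-like inequalities with generalized monotone mappings in Banach spaces," *Journal of Optimization Theory and Applications*, vol. 118, pp. 327–338, 2003.

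[6] M. Chen, J. Song, and S. Wang, "New mixed equilibrium problems and iterative algorithms for fixed point problems in Banach spaces," *Journal of Applied Mathematics*, vol. 2014, Article ID 193749, 2014.

[7] Y. Kimura and W. Takahashi, "On a hybrid method for a family of relatively nonexpansive mappings in a Banach space," *Journal of Mathematical Analysis and Applications*, vol. 357, pp. 356–363, 2009.

[8] D. Boonchari and S. Saejung, "Approximation of common fixed points of a countable family of relatively nonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2010, Article ID 407651, 2010.

[9] M. O. Uba, "A hybrid method for countable equilibrium, variational inequality and maximal monotone inclusion problems with fixed point constraints," arXiv:2606.00575, 2026.

[10] M. O. Uba, "Strong convergence for countable generalized Bregman nonexpansive-type mappings with equilibrium and variational inequality constraints," arXiv:2608.04427, 2026.

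[11] S. Zhang, "Generalized mixed equilibrium problem in Banach spaces," *Applied Mathematics and Mechanics*, vol. 30, pp. 1105–1112, 2009.

[12] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[13] G. W. Brown and J. von Neumann, "Solutions of games by differential equations," in *Contributions to the Theory of Games I*, Annals of Mathematics Studies 24, pp. 73–79, Princeton University Press, 1950.

[14] I. Cioranescu, *Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems*, Kluwer, Dordrecht, 1990.

[15] W. Takahashi, *Nonlinear Functional Analysis*, Yokohama Publishers, Yokohama, 2000.

[16] Ya. I. Alber, "Metric and generalized projection operators in Banach spaces: properties and applications," in *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*, pp. 15–50, Marcel Dekker, New York, 1996.

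[17] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM Journal on Optimization*, vol. 3, pp. 538–543, 1993.

[18] S. Kamimura and W. Takahashi, "Strong convergence of a proximal-type algorithm in a Banach space," *SIAM Journal on Optimization*, vol. 13, pp. 938–945, 2003.
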